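# Equivariant Hypergraph Layers from a Single Hyperedge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivariant Hypergraph Neural Networks rest on a theorem of Kim, Oh, Cho and Hong: a layer whose weights depend only on the orders of two hyperedges and the size of their overlap can express every permutation equivariant affine map on undirected hypergraphs. The original proof starts from the classification of equivariant layers on general tensors and merges its parameters in several rounds. We give a one-paragraph proof that uses no prior classification. We apply the map to a single hyperedge and renumber the nodes so that the input and output hyperedges become intervals. The resulting identity gives all weights and biases explicitly, for any number of nodes and channels. The underlying fact about pairs of sets is classical, and our contribution is the direct route from it to the full theorem.

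## 1 Introduction

A hypergraph attaches features to sets of nodes. Since the numbering of the nodes is arbitrary, a neural layer on hypergraphs should commute with renumbering. It is then natural to ask for a parameterization of all linear layers with this property.

Maron et al. [2] answered this question for general tensors, where the number of weights is a Bell number. Kim et al. [1] showed that undirected hypergraphs need far fewer: one weight for each input order, output order and overlap size. This result, their Theorem 1, is the basis of the Equivariant Hypergraph Neural Network (EHNN). Their proof passes through the classification of [2], three lemmas, and a packing of the hypergraph into one large tensor. A shorter route is available from algebraic combinatorics, where the permutation invariant matrices indexed by subsets are well known [3, 4].

We prove the theorem by evaluating the layer. An affine map is determined by its responses to single hyperedges, and one renumbering moves each response to a standard position. The bias is the response to the empty input and is covered by the same identity. The proof needs no lemma, and the tensor formulations in [1] follow as a corollary. Section 3.4 describes what is saved over each earlier argument and what is shared with it.

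## 2 Preliminary and Related Work

We write $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$, and $\mathrm{Sym}(n)$ for the permutations of $[n]$. The set of entries of a tuple $\mathbf i$ is $\{\mathbf i\}$. Features are row vectors, and $n,K,L,d,d'$ are arbitrary positive integers.

**Tensor Sequences.** As in [1], a $k$-uniform hypergraph is a symmetric tensor $\mathbf A^{(k)}\in\mathbb R^{n^k\times d}$ that vanishes at tuples with a repeated entry. A hypergraph is a sequence $\mathbf A=(\mathbf A^{(k)})_{1\le k\le K}$ of such tensors, in which absent hyperedges have feature zero. These sequences form a vector space $\mathcal H_K^d$.

**Permutation Equivariance.** A permutation $\pi$ acts on each tensor by $(\pi\cdot\mathbf A^{(k)})_{\pi(\mathbf i)}=\mathbf A^{(k)}_{\mathbf i}$. A map $f$ is *equivariant* if $f(\pi\cdot\mathbf A)=\pi\cdot f(\mathbf A)$ for all $\pi$ and $\mathbf A$. Linear layers include a bias, so they are affine maps. A family of such layers is *maximally expressive* if it consists of all equivariant affine maps.

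**Equivariant Linear Layers.** The layer of Maron et al. [2] from order-$k$ to order-$l$ tensors is

$$
L_{k\to l}(\mathbf B)_{\mathbf j}=\sum_{\mathbf i\in[n]^k}\mathbf B_{\mathbf i}\,v_{\mu(\mathbf i,\mathbf j)}+c_{\lambda(\mathbf j)}. \tag{1}
$$

Here $\mu(\mathbf i,\mathbf j)$ and $\lambda(\mathbf j)$ record which positions of the tuples hold equal entries. Permutations preserve these patterns, so the layer is equivariant.

The layer $L_{(:K)\to(:L)}:\mathcal H_K^d\to\mathcal H_L^{d'}$ of Kim et al. [1, Eq. (5)] has weights $w_{k,l,I}\in\mathbb R^{d\times d'}$ and biases $b_l\in\mathbb R^{d'}$. At a tuple $\mathbf j$ of $l\le L$ distinct nodes, its output is

$$
\sum_{k\le K}\sum_{I=1}^{\min(k,l)}\sum_{\mathbf i\in[n]^k}\mathbb 1_{|\{\mathbf i\}\cap\{\mathbf j\}|=I}\,\mathbf A^{(k)}_{\mathbf i}w_{k,l,I}
+\sum_{k\le K}\sum_{\mathbf i\in[n]^k}\mathbf A^{(k)}_{\mathbf i}w_{k,l,0}+b_l. \tag{2}
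$$

At all other tuples the output is zero.

**Existing Characterizations.** The usual method ties parameters along orbits of pairs of indices [5, 6]. It has been applied to face-vectors of incidence tensors [7], to symmetric tensors with repeated indices [8], and to features indexed by a subset and a node [9].

Closest to our argument is the description of the Terwilliger algebra of the Hamming cube, used by Schrijver [3] and derived in Srinivasan [4, Section 2]. It says that the invariant matrices indexed by subsets $S,T$ are spanned by the indicators of the triples $(|S|,|T|,|S\cap T|)$. In different coordinates, this is the single-channel case of the theorem without bias. Our other ingredient, moving an impulse to a base point, is the familiar reason why equivariant linear maps are convolutions; see, for example, [10].

## 3 Equivariant Layers from a Single Hyperedge

Complete proofs are given in Appendix A.1. They use none of the results cited above.

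### 3.1 Hypergraph as a Sum of Hyperedges

An entry of $\mathbf A$ at a tuple of distinct nodes depends only on the set $S$ of those nodes, so we denote it by $\mathbf A_S$. A hypergraph is thus an arbitrary family of features $\mathbf A_S$ with $1\le|S|\le K$, and $(\pi\cdot\mathbf A)_{\pi S}=\mathbf A_S$.

**Definition 1.** For $x\in\mathbb R^d$, let $x\delta_S$ be the hypergraph with feature $x$ on $S$ and zero on every other hyperedge. We set $x\delta_\emptyset=0$.

Then $\mathbf A=\sum_S\mathbf A_S\delta_S$ and $\pi\cdot(x\delta_S)=x\delta_{\pi S}$. A set of $k$ nodes has $k!$ orderings, so Eq. (2) reads

$$
L_{(:K)\to(:L)}(\mathbf A)_T=b_{|T|}+\sum_S\mathbf A_S\,u_{|S|,|T|,|S\cap T|}, \tag{3}
$$

where $u_{k,l,0}=k!\,w_{k,l,0}$ and $u_{k,l,I}=k!\,(w_{k,l,I}+w_{k,l,0})$ for $I\ge1$. This change of parameters is invertible, so Eqs. (2) and (3) describe the same family of layers.

### 3.2 Maximally Expressive Layers for Hypergraphs

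**Theorem 1** (Kim et al. [1, Theorem 1])**.** *A map $f:\mathcal H_K^d\to\mathcal H_L^{d'}$ is affine and equivariant if and only if it equals $L_{(:K)\to(:L)}$ for some weights and biases.*

The proof lists the nodes in the order

$$
S\setminus T,\qquad S\cap T,\qquad T\setminus S,\qquad\text{all other nodes}.
$$

If $|S|=k$, $|T|=l$ and $|S\cap T|=I$, this turns $S$ into $[k]$ and $T$ into the interval

$$
J_{k,l,I}=\{k-I+1,\dots,k-I+l\}.
$$

For example, $S=\{2,5,7\}$ and $T=\{1,5\}$ give the list $2,7,5,1,\dots$, in which they occupy positions $\{1,2,3\}$ and $\{3,4\}$. The parameters can then be read off from $f$:

$$
b_l=f(0)_{[l]},\qquad x\,u_{k,l,I}=f(x\delta_{[k]})_{J_{k,l,I}}-b_l. \tag{4}
$$

A triple with $0\le I\le\min(k,l)$ occurs exactly when $k+l-I\le n$, and Eq. (4) determines its weight uniquely. For $n\ge K+L$, none of the $\sum_{k\le K,\,l\le L}(1+\min(k,l))$ weights or $L$ biases is redundant.

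### 3.3 Reduction of Tensor Layers

Kim et al. also express maximal expressiveness as a reduction of the layer in Eq. (1). For this they use the following encoding.

**Definition 2.** The *packing* of $\mathbf A\in\mathcal H_K^d$ is the order-$K$ tensor given by $(P_K\mathbf A)_{\mathbf i}=\mathbf A_{\{\mathbf i\}}$.

**Corollary 1.** *Fix the parameters in Eq. (1).*

*(a) If $L_{k\to l}$ sends $k$-uniform hypergraphs to $l$-uniform hypergraphs, then it acts on them as Eq. (2) with the single input order $k$ and the single output order $l$.*

*(b) If $L_{K\to L}$ sends packings to packings, then $L_{K\to L}\circ P_K=P_L\circ L_{(:K)\to(:L)}$ for some layer $L_{(:K)\to(:L)}$.*

*In both cases, one choice of weights and biases works for all $n$ at which the hypothesis holds. Conversely, every layer $L_{(:K)\to(:L)}$ arises as in (b), from parameters that do not depend on $n$.*

Part (a) is Proposition 1 of [1], and part (b) is the form in which [1] proves its Theorem 1. Independence of $n$ comes from Eq. (4), whose intervals do not involve $n$.

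### 3.4 Comparison to Existing Proofs

The proof in [1] begins with the classification in [2]. It merges equality patterns under permutations of tensor axes, discards the patterns with repeated indices, packs the sequence, and merges patterns again. Our proof of Theorem 1 needs none of these steps. In particular, it does no averaging of weights over patterns. Such averaging needs care because the patterns have different multiplicities: for $K=4$, a two-node hyperedge appears in eight tuples of type $3+1$ but in six of type $2+2$.

The classical route [3, 4] is much closer to ours. It shows that equivariance is equivalent to invariance of the matrix entries, classifies the orbits of pairs of sets, and passes to the basis of orbit indicators. To obtain Theorem 1, one then adds the channels and classifies the invariant biases. We replace these steps by one identity, Eq. (5) below, which covers weights, biases and channels together and involves no orbit basis. This saving is modest. It streamlines the classical argument and does not rest on a new combinatorial idea.

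The one combinatorial step that remains is the renumbering. It is exactly what the theorem requires:

**Proposition 1.** *Let $G$ be a subgroup of $\mathrm{Sym}(n)$. All $G$-equivariant affine maps $\mathcal H_K^d\to\mathcal H_L^{d'}$ have the form of Eq. (3) if and only if every pair $(S,T)$ with $1\le|S|\le K$ and $1\le|T|\le L$ is sent to its standard pair $([k],J_{k,l,I})$ by some element of $G$.*

## 4 Conclusion

The maximal expressiveness of the linear layer underlying EHNN follows from evaluating an equivariant map on one hyperedge and renumbering the nodes. The argument holds for all orders, dimensions and numbers of nodes. It gives the parameters explicitly and recovers the reductions from general tensor layers.

## A Appendix

### A.1 Proofs

#### Proof of Theorem 1 (Section 3.2)

The map in Eq. (3) is affine, and it is equivariant because permutations preserve $|S|$, $|T|$ and $|S\cap T|$.

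Conversely, let $f$ be affine and equivariant. Take an input hyperedge $S$, possibly empty, and an output hyperedge $T$. Put $k=|S|$, $l=|T|$ and $I=|S\cap T|$. List the nodes of $S\setminus T$, then $S\cap T$, then $T\setminus S$, then the rest, and let $\pi$ send each node to its position in the list. Then $\pi S=[k]$ and $\pi T=J_{k,l,I}$, so equivariance gives

$$
f(x\delta_S)_T=f(x\delta_{[k]})_{J_{k,l,I}}\qquad\text{for all }x\in\mathbb R^d. \tag{5}
$$

For $S=\emptyset$, this says $f(0)_T=f(0)_{[l]}=:b_l$. For $S\ne\emptyset$, the right side is an affine function of $x$ that depends only on $(k,l,I)$ and equals $b_l$ at $x=0$. Write it as $b_l+x\,u_{k,l,I}$, and set any parameter that never occurs to zero. Since $f-f(0)$ is linear and $\mathbf A=\sum_S\mathbf A_S\delta_S$,

$$
f(\mathbf A)_T=b_{|T|}+\sum_S\big(f(\mathbf A_S\delta_S)_T-b_{|T|}\big)=b_{|T|}+\sum_S\mathbf A_S\,u_{|S|,|T|,|S\cap T|}.
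$$

This is Eq. (3). ∎

#### Proof of Corollary 1 (Section 3.3)

For (a), define $f:\mathcal H_k^d\to\mathcal H_l^{d'}$ by letting the order-$l$ tensor of $f(\mathbf A)$ be $L_{k\to l}(\mathbf A^{(k)})$ and the other tensors be zero. This map is affine and equivariant. Apply Theorem 1 and restrict to $k$-uniform inputs.

For (b), the packing maps are linear, injective and equivariant. Hence $f=P_L^{-1}\circ L_{K\to L}\circ P_K$ is well defined, affine and equivariant, and Theorem 1 applies.

In either case, substituting Eq. (1) into Eq. (4) gives

$$
u_{k,l,I}=\sum_{\mathbf i:\,\{\mathbf i\}=[k]}v_{\mu(\mathbf i,\mathbf j)},\qquad b_l=c_{\lambda(\mathbf j')}.
$$

Here $\mathbf j$ and $\mathbf j'$ are fixed tuples with $\{\mathbf j\}=J_{k,l,I}$ and $\{\mathbf j'\}=[l]$. Input and output tuples have lengths $k$ and $l$ in (a), and $K$ and $L$ in (b). These formulas do not involve $n$, so we use them to define the parameters for all triples. Triples that do not occur for a given $n$ have no effect on Eq. (3).

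For the converse, let $N_k>0$ be the number of $K$-tuples whose set of entries is $[k]$. The pattern $\mu(\mathbf i,\mathbf j)$ determines $k=|\{\mathbf i\}|$, $l=|\{\mathbf j\}|$ and $I=|\{\mathbf i\}\cap\{\mathbf j\}|$, and the pattern $\lambda(\mathbf j)$ determines $l$. Set $v_\mu=u_{k,l,I}/N_k$ and $c_\lambda=b_l$. Each hyperedge $S$ is the set of entries of exactly $N_{|S|}$ tuples, so $L_{K\to L}(P_K\mathbf A)_{\mathbf j}$ equals Eq. (3) at $T=\{\mathbf j\}$. ∎

#### Proof of Proposition 1 (Section 3.4)

Suppose $G$ sends every such pair to its standard pair. Taking $S$ to be one node of $T$ shows that some element of $G$ sends $T$ to $[l]$, which covers the case $S=\emptyset$. Thus Eq. (5) holds for every $G$-equivariant affine map, and the rest of the proof of Theorem 1 is unchanged.

For the other direction, fix $(S,T)$ and let $O=\{(\pi S,\pi T):\pi\in G\}$. Choose a matrix $w$ and a vector $x$ with $xw\ne0$, and define

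$$
f(\mathbf A)_{T'}=\sum_{S':\,(S',T')\in O}\mathbf A_{S'}\,w.
$$

This map is linear and $G$-equivariant. If it has the form of Eq. (3), then $f(x\delta_{[k]})_{J_{k,l,I}}=f(x\delta_S)_T=xw\ne0$. Therefore $([k],J_{k,l,I})\in O$. ∎
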